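# The optimal level accuracy of permutation tests for three-arm trials in the 'gold standard' design

Claude

*Autonomous unpublished manuscript*

## Abstract

Three-arm trials compare an experimental treatment with an active control and a placebo. For such trials, Mütze, Konietschke, Munk and Friede proposed a studentized permutation test whose level converges to the nominal level when fourth moments are finite. We determine how fast this convergence can be made by changing the statistic. We consider non-randomized permutation tests which ignore the order of the patients within an arm. Variances and group fractions are bounded below, fourth moments are bounded above, and the error is maximized over the distributions and over an interval of nominal levels. The optimal error is then of exact order $1/n$. It is attained without Cramér's condition or any other smoothness assumption, and without loss of asymptotic power. The statistic depends on the assumed bounds and is obtained in part by an existence argument. With only two arms, no statistic improves on $n^{-1/2}$. The studentized test and its smooth corrections also fail to improve on $n^{-1/2}$ when the margin is rational, the allocation is fixed, and the three per-patient contrast weights are distinct.

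## 1. Introduction

A trial in the gold standard design assigns patients to an experimental treatment (E), a reference (R) or a placebo (P). If small outcomes are favourable, non-inferiority ($0<\Delta<1$) and superiority ($\Delta\ge1$) are assessed by testing

$$H_0:\theta\ge0\quad\text{vs.}\quad H_1:\theta<0,\qquad \theta=\mu_E-\Delta\mu_R-(1-\Delta)\mu_P .$$

Pigeot *et al.* [2] treated normal endpoints, and Kieser and Friede [3] binary ones. Mütze *et al.* [1] dispensed with a parametric model by permuting a Wald-type statistic, using the theory of Janssen [4]; see also Chung and Romano [5]. In their simulations with overdispersed counts, the level approaches its target slowly.

For smooth distributions, remedies are known. Skewness corrections go back to Johnson [6] and are treated by Hall [7]. Hall and Jing [8] proved coverage bounds for corrected one-sample intervals, uniformly over smooth distributions with four moments. Closest to our work is Fogarty [9], who obtained permutation tests with error $O(1/n)$ by prepivoting. His result assumes Edgeworth expansions with continuous terms, which counts need not have; see Götze and van Zwet [10] on expansions for discrete statistics. For lattice data, Lahiri [11] used smoothing by added noise. Decrouez and Hall [12] showed that a suitably irrational limiting ratio of sample sizes suppresses the lattice terms for sums of means. To our knowledge, no non-randomized permutation test was known to be uniformly second-order accurate under moment conditions alone.

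The aim of this article is to show that such a test exists in a three-arm trial, that its rate is optimal, and that it has no two-arm counterpart.

Section 2 illustrates the role of the third arm. Section 3 gives the model and the test, and Section 4 the upper and lower bounds. A discussion follows in Section 5. The proofs are in the appendix.

## 2. A clinical trial example

Consider the multiple sclerosis trial of Kappos *et al.* [13], as summarized in [1, Table 1]. No enhancing lesion was found in 39 of 51 patients on ocrelizumab 600 mg, in 25 of 52 on interferon, and in 19 of 54 on placebo. Suppose that this binary endpoint is analysed by permutation.

With the two active arms alone, the pooled total leaves one free count. By the normal approximation, its most likely value has probability about 0.16. With the placebo arm there are two free counts, and the most likely pair has probability about 0.02. In general these probabilities are of order $n^{-1/2}$ and $n^{-1}$, and they limit the spacing of the attainable p-values.

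Thus, a third arm leaves room for a more accurate test. Using that room is harder, because the arms differ under most null distributions and the form of any discreteness is unknown.

## 3. Statistical model and the proposed permutation test

Let $X_{k,i}\sim F_k$, for $i=1,\dots,n_k$ and $k=E,R,P$, be independent real outcomes with means $\mu_k$ and variances $\sigma_k^2$. Write $n=\sum n_k$ and $w_k=n_k/n$. Fix $\Delta>0$, $0<\delta\le1/5$, $B\ge1$, and a compact interval $I\subset(0,1)$ of positive length. We assume $w_k\ge\delta$ and define

$$\mathcal F=\{(F_E,F_R,F_P):\ \sigma_k^2\ge\delta,\ \mathbb E X_{k,1}^4\le B\},\qquad \mathcal F_0=\{F\in\mathcal F:\theta=0\}.$$

Unless stated otherwise, positive constants $c,C$ and $O$-terms depend only on $\Delta,\delta,B,I$. Throughout, $n$ is sufficiently large.

The *table* $x$ of a trial consists of the three multisets of outcomes. A *statistic* $W$ is a measurable real function of the table. It therefore uses neither random numbers nor the order of the patients. Its p-value $p_W(x)$ is the fraction of all $n!$ permutations of the data for which the statistic is at most $W(x)$. The test rejects if $p_W\le\alpha$. Every such test has level at most $\alpha$ when $F_E=F_R=F_P$.

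Put $(a_E,a_R,a_P)=(1/w_E,\,-\Delta/w_R,\,(\Delta-1)/w_P)$, so that $\sum w_ka_k=0$. With $m_{j,k}$ the $j$th central sample moment of arm $k$ (divisor $n_k$), define

$$L=\sqrt n\sum_k w_ka_k\bar X_k,\qquad V=\sum_kw_ka_k^2\sigma_k^2,\qquad \hat V=\sum_kw_ka_k^2m_{2,k}.$$

The statistic $T_n$ of [1] is $L/\sqrt{\hat V}$, computed with divisors $n_k-1$.

Our statistic $W_n$ is built in four steps. It uses an integer $\tau\ge3+\max_{\alpha\in I}|\Phi^{-1}(\alpha)|$ and constants $\varepsilon,v_0,v_1>0$ from Appendix A.1.

**1. Rounding.** Replace each outcome by the nearest point of $\mathbb G=n^{-2}\mathbb Z\cap[-\sqrt n,\sqrt n]$.

**2. Skewness correction.** Truncate $\hat V$ to $[v_0,v_1]$. Then truncate

$$\hat\gamma=n^{-1/2}\hat V^{-3/2}\sum_kw_ka_k^3m_{3,k}$$

to $[-1/(2\tau),1/(2\tau)]$, and put

$$q_t=\sqrt{\hat V}\,\{t-\psi(t)\hat\gamma\},\qquad \psi(t)=\frac{2\min(t^2,\tau^2)+1}{6}.$$

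The map $t\mapsto q_t$ has slope in $[c,C]$. Unless step 3 or 4 applies, $W_n$ is the solution $t$ of $q_t=L$.

**3. Rich tables.** A table is *rich* if, in some arm, more than $n^{9/10}$ observations differ from the two most frequent values of that arm. For a rich table $x$, let $W_n$ solve $q_t=L+N_x/\sqrt n$. The $N_x\in[-n^{1/10},n^{1/10}]$ are fixed numbers provided by Lemma 2. One choice serves all distributions and levels.

**4. Two-point tables.** A *plane* is specified by an integer and, for each arm, by two values $x_k^-<x_k^+$ and at most $n^{9/10}$ further observations different from them. Its tables are those in which the remaining $n_k'$ observations of arm $k$ equal $x_k^-$ or $x_k^+$, and in which the frequencies $Y_k$ of $x_k^+$ add up to the given integer.

If all $Y_k$ and $n_k'-Y_k$ exceed $n^{9/10}$, we speak of a *two-point table*. Such a table is not rich and lies in only one plane. A plane is *proper* if $|x_k^\pm|\le1/\varepsilon$, $x_k^+-x_k^-\ge\varepsilon$, and the squares of the further observations sum to at most $n/\varepsilon$.

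On a proper plane, use the coordinates $(u,v)=(Y_P,Y_E)$. As $a_E>0>a_R$,

$$\sqrt nL=\text{const}+d_1u+d_2v,\qquad |d_1|\le C,\quad c\le d_2\le C .$$

Extend $L$ affinely to $\mathbb R^2$. Extend $q_t$ by inserting real $Y_k$, truncated to $[0,n_k']$, into the sample moments. For $|t|\le\tau$, both $q_t$ and $\partial_tq_t$ are $C/n$-Lipschitz in $(u,v)$. Hence $L\le q_t$ is equivalent to $v\le H_t(u)$, where $H_t(u)$ increases in $t$ at a rate of order $\sqrt n$.

Consider the points $t_j=jh/\sqrt n$ in $[-\tau,\tau]$. Choose the constant $h$ so that $H_{t_j}-H_{t_{j-1}}\ge3$. For $u\in\mathbb Z$, define

$$A_j(0)=0,\qquad A_j(u)-A_j(u-1)=H_{t_j}(u)-\tfrac12,\qquad M_j(u)=\lfloor A_j(u)\rfloor-\lfloor A_j(u-1)\rfloor .$$

For every interval $J$ of integers,

$$\Big|\sum_{u\in J}\big(M_j(u)-H_{t_j}(u)+\tfrac12\big)\Big|<1. \tag{1}$$

This is first-order sigma-delta rounding; see Daubechies and DeVore [14] and, for binomial weights, Güntürk and Li [15].

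Enumerate the lattice points of the band $M_{j-1}(u)<v\le M_j(u)$ lexicographically by $i\in\mathbb Z$. Let $\ell_0<\ell$ be consecutive Fibonacci numbers with $\sqrt n\le\ell\le2\sqrt n$. If the $i$th point is a two-point table, it receives the value

$$W_n=t_{j-1}+(t_j-t_{j-1})U_i,\qquad U_i=\operatorname{frac}(i\ell_0/\ell)+1/\ell .$$

## 4. Level accuracy

### 4.1 The optimal rate

We measure the accuracy of a statistic by

$$\mathcal E_n(W)=\sup_{F\in\mathcal F_0}\ \sup_{\alpha\in I}\ |\mathbb P_F(p_W\le\alpha)-\alpha| .$$

**Theorem 1.** *For all $F\in\mathcal F$ and $\alpha\in I$, the statistic $W_n$ satisfies*

$$
\begin{aligned}
&|\mathbb P_F(p_{W_n}\le\alpha)-\alpha|\le C/n&&\text{if }\theta=0,\\
&\mathbb P_F(p_{W_n}\le\alpha)\le\alpha+C/n&&\text{if }\theta\ge0,\\
&\mathbb P_F(p_{W_n}\le\alpha)=\Phi\big(\Phi^{-1}(\alpha)-\theta\sqrt{n/V}\big)+O(n^{-1/2})&&\text{for every }\theta.
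\end{aligned}
$$

The last line is the asymptotic power function of the Wald-type test. The distributions may be lattice, singular or continuous, and they may change with $n$.

The next result quantifies the familiar conservativeness of discrete tests.

**Theorem 2.** *Every statistic satisfies $\mathcal E_n(W)\ge c/n$. In a trial with only two arms, testing equality of their means, every statistic has error at least $c/\sqrt n$ in the same sense.*

Together, the two theorems give

$$\frac cn\le\inf_W\mathcal E_n(W)\le\frac Cn .$$

The case $\Delta=1$ is noteworthy. The placebo mean then drops out of the hypothesis, yet the placebo arm makes an accuracy possible which the two active arms cannot reach.

### 4.2 Smooth statistics

Correcting for skewness is not enough, even at a single level.

**Theorem 3.** *Let $\Delta$ be rational, let the fractions $w_k$ be fixed, and let $a_E,a_R,a_P$ be distinct. Suppose that statistics $W_n'$ satisfy*

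$$W_n'=T_n+n^{-1/2}g(T_n)+o(n^{-1/2}) \tag{2}$$

*uniformly over binary tables with $\max_k|\bar X_k-\frac13|\le n^{-1/2}\log n$, where $g$ is continuous and of polynomial growth. Then, for every $\alpha\in(0,1)$ other than $1/2$,*

$$\liminf_{n\to\infty}\ \sqrt n\sup_{F\in\mathcal F_0}|\mathbb P_F(p_{W_n'}\le\alpha)-\alpha|>0 .$$

Condition (2) covers $T_n$ and its polynomial Cornish–Fisher corrections of any fixed order based on sample moments. Strictly increasing transformations leave the p-value unchanged, so they are covered too.

The simulations in [1] use $\Delta=0.8$ and the allocations 1:1:1, 2:2:1 and 3:2:1. The corresponding weights are $(3,-2.4,-0.6)$, $(2.5,-2,-1)$ and $(2,-2.4,-1.2)$. In all three designs, the studentized test therefore misses the optimal rate by a factor of order at least $\sqrt n$.

## 5. Discussion

Under a uniform version of the moment assumptions in [1], the permutation principle allows a level error of order $1/n$ in a three-arm trial, and no smaller order. The construction imitates a slightly randomized test. For rich tables, the data contain enough variation for fixed offsets to act as noise. For two-point tables, the rounding errors are made to cancel along the direction supplied by the third arm.

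The results concern rates. We have not evaluated the constants or studied small samples. The statistic depends on $\delta$, $B$ and $I$, it need not be monotone in the outcomes, and the offsets $N_x$ are only shown to exist. All p-values refer to the complete permutation distribution. Thus, $W_n$ is a benchmark for what is attainable, and a practical version is left for future work.

Theorem 2 concerns one statistic used over a range of levels, and its proof uses equal arms. By continuity, it persists under the restriction $\mu_P>\mu_R$. It makes no claim about statistics tailored to a single level, or about models with a fixed positive gap between $\mu_P$ and $\mu_R$.

## Appendix A. Accuracy of the proposed test

### A.1 Preliminaries

Rounding changes means by $O(n^{-3/2})$ and variances by $O(1/n)$. From now on, all data are rounded.

Call a distribution *spread* if its second moment is at most $1/\varepsilon$ and it gives mass at least $\varepsilon$ to each of two intervals in $[-1/\varepsilon,1/\varepsilon]$ which are at least $\varepsilon$ apart. Hölder's inequality gives $\mathbb E(X_{k,1}-\mu_k)_+=\mathbb E(X_{k,1}-\mu_k)_-\ge c$. By the inequalities of Cauchy–Schwarz and Chebyshev, we can therefore choose $\varepsilon\le1/4$ so that every $F_k$ is spread and the pooled empirical distribution is spread with probability $1-O(1/n)$.

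A *regular law* is one of the following:

- **(I)** the law of the data under some $F\in\mathcal F$;
- **(II)** the permutation law of a pooled sample $z_1,\dots,z_n\in\mathbb G$ whose empirical distribution is spread.

Under a regular law, let $\mu_k,\sigma_k^2,\nu_k$ be the mean, variance and third central moment of one observation in arm $k$. Define $V$ from these variances. Then $c\le V\le C$, and we choose $[v_0,v_1]$ to contain every $[V/2,2V]$. Put

$$\gamma=n^{-1/2}V^{-3/2}\sum_kw_ka_k^3\nu_k,\qquad m=\mathbb EL,$$

$$\Lambda(x)=\frac1n+\frac1{n^2}\sum_{k,i}X_{k,i}^4\mathbf 1\{|X_{k,i}|>1/\varepsilon\},\qquad\bar\Lambda=\mathbb E\Lambda(x).$$

In case (I), $\bar\Lambda=O(1/n)$ and $m=\sqrt n\theta+O(1/n)$. In case (II), $\Lambda(x)$ is constant and $m=0$. In both cases, $\gamma^2=O(\bar\Lambda)$. Note that $\Lambda(x)$ is also constant on every proper plane.

Let $N$ be independent of the data, with an even Schwartz density and a characteristic function vanishing outside $[-s_0,s_0]$. The normalized square of the Fourier transform of a smooth even bump function is such a density. The constant $s_0>0$ is taken sufficiently small. Define the randomized test

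$$\varphi_t(x)=\mathbb P(L+N/\sqrt n\le q_t\mid x).$$

We use the thresholds $t(x)=t+\kappa\Lambda(x)$ with $\kappa$ a fixed integer. Constants in Lemmas 1–3 may depend on $\kappa$.

### A.2 The randomized test

**Lemma 1.** *For every regular law, $|t|\le\tau$ and $\eta\ge0$:*

1. $\mathbb P(|L+N/\sqrt n-q_{t(x)}|\le\eta)=O(\eta+\bar\Lambda)$;
2. $\mathbb E\varphi_{t(x)}=\Phi(t)+O(\bar\Lambda+|m|)$, *and* $\mathbb E\varphi_{t(x)}\le\Phi(t)+O(\bar\Lambda+\max(-m,0))$;
3. $\mathbb E\varphi_{t(x)}=\Phi(t-m/\sqrt V)+O(\bar\Lambda^{1/2})$.

*Proof.* We may assume that $\bar\Lambda$ is smaller than a suitable constant.

**Linearization.** Write $y=X_{k,i}-\mu_k$, so that $|y|\le2\sqrt n$. Let $D_{1k},D_{2k},D_{3k}$ be the averages over arm $k$ of $y$, $y^2-\sigma_k^2$ and $(y^3-\nu_k)/\sqrt n$. Put

$$R=\bar\Lambda+\Lambda(x)+\sum_{j,k}D_{jk}^2 .$$

Sampling without replacement does not increase the variance of an average. Thus $\mathbb ER=O(\bar\Lambda)$ in both cases, and $R\le c$ with probability $1-O(\bar\Lambda)$. On this event, neither truncation in step 2 is active, and

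$$m_{2,k}=\sigma_k^2+D_{2k}+O(R),\qquad m_{3,k}/\sqrt n=\nu_k/\sqrt n+D_{3k}+O(R).$$

Taylor's formula gives

$$L-q_{t(x)}=S+m-\sqrt V\{t-\psi(t)\gamma\}+O(R), \tag{3}$$

where $S=\sum_{k,i}b_k(X_{k,i})$ and

$$b_k=\frac{a_ky}{\sqrt n}-\frac{ta_k^2(y^2-\sigma_k^2)}{2n\sqrt V}+\frac{\psi(t)a_k^3(y^3-\nu_k)}{n^{3/2}V}.$$

The last two terms are $O((1+y^2)/n)$. Hence the $b_k$ are bounded, $\sum_{k,i}\mathbb Eb_k^4=O(\bar\Lambda)$, and

$$\sigma^2:=\sum_{k,i}\mathbb Eb_k^2=V(1-t\gamma)+O(\bar\Lambda),\qquad \nu:=\sum_{k,i}\mathbb Eb_k^3=\gamma V^{3/2}+O(\bar\Lambda). \tag{4}$$

In case (II), subtract $\sum_lw_lb_l=O((1+y^2)/n)$ from every $b_k$. This preserves $S$, the fourth-moment bound and (4). Afterwards, $\sum_kw_kb_k(z_i)=0$ for every $i$, and $\sum_ib_k(z_i)=0$ for every $k$.

**The remainder.** We claim that, uniformly in $r$,

$$\mathbb P(|S+N/\sqrt n-r|\le\eta+CR)=O(\eta+\bar\Lambda). \tag{5}$$

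In case (I), generate each observation by a fair choice between two independent copies, and condition on all copies. In case (II), match $\min(n_E,n_R)$ positions of arm E with positions of arm R. Condition on the unordered matched pairs and on all other positions. In either case, $S$ and the $D_{jk}$ are then affine functions of independent fair signs.

By spreadness and Chebyshev's inequality, with probability $1-O(1/n)$ at least $cn$ signs have coefficients in $S$ of modulus between $c/\sqrt n$ and $C/\sqrt n$. Split the signs into two groups, each containing at least $cn$ of these.

Decompose every $D_{jk}$ into its conditional mean and the contributions of the two groups. These three parts are orthogonal. In case (I), bound $\Lambda(x)$ by including both copies of every observation. We obtain $R\le R_1+R_2$, where $R_j$ involves only the signs of group $j$ and $\mathbb ER_j=O(\bar\Lambda)$.

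Given one group, the characteristic function of $S+N/\sqrt n$ vanishes for $|s|>s_0\sqrt n$. Elsewhere, its modulus is bounded by that of a product of cosines, and hence by $e^{-cs^2}$. The conditional density is therefore bounded. Applying this to the two events with $2CR_j$ in place of $CR$ proves (5).

Assertion 1 follows from (3) and (5), and so does

$$\mathbb E\varphi_{t(x)}=\mathbb P\big(S+N/\sqrt n\le\sqrt V\{t-\psi(t)\gamma\}-m\big)+O(\bar\Lambda). \tag{6}$$

**The expansion.** Let $\chi$ be the characteristic function of $S$, and put $\chi_0(s)=e^{-\sigma^2s^2/2}(1-\mathrm i\nu s^3/6)$.

For case (II), we use the conditioning device of Erdős and Rényi [16]. Give $z_i$ an independent label $k_i$ with probabilities $(w_k)$. For $\omega=(\omega_E,\omega_R)\in[-\pi,\pi]^2$ and $\omega_P=0$, put

$$\xi_i=s\,b_{k_i}(z_i)+\omega_{k_i}-\sum_kw_k\omega_k,\qquad f(s,\omega)=\prod_i\mathbb Ee^{\mathrm i\xi_i},\qquad\rho^2=|s|^2+n|\omega|^2 .$$

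Then $\chi(s)=\int f(s,\omega)\,d\omega\big/\int f(0,\omega)\,d\omega$.

The quantity $1-|\mathbb Ee^{\mathrm i\xi_i}|^2$ is at least $c$ times the squared distance, modulo $2\pi$, between any two of the three values of $\xi_i$. Take one $z_i$ from each of the two intervals in the definition of spreadness, and add their two quantities. Let $|s|\le s_0\sqrt n$. Comparing labels E and R shows that the sum is at least $cs^2/n$. Comparing with label P shows that it is at least $c|\omega|^2-Cs^2/n$. Hence it is at least $c\rho^2/n$. There are $cn$ disjoint such pairs, so

$$|f(s,\omega)|\le e^{-c\rho^2}\qquad(|s|\le s_0\sqrt n). \tag{7}$$

Let $Q(\omega)=n\operatorname{Var}(\omega_{k_1})\asymp n|\omega|^2$ and $\Omega=\{n|\omega|^2\le\bar\Lambda^{-1/4}\}$. The centering gives $\mathbb E\xi_i=0$ and $\sum\mathbb E\xi_i^2=\sigma^2s^2+Q(\omega)$. Moreover, $\sum\mathbb E|\xi_i|^4\le C\bar\Lambda\rho^4$ and $\sum\mathbb E|\xi_i|^3\le C\bar\Lambda^{1/2}\rho^3$. For $\omega\in\Omega$ and $|s|\le\bar\Lambda^{-1/8}$, expansion of the logarithms yields

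$$f(s,\omega)=e^{-\sigma^2s^2/2-Q(\omega)/2}\Big\{1-\frac{\mathrm i}6\sum_i\mathbb E\xi_i^3+O\big(\bar\Lambda(\rho^4+\rho^6)\big)\Big\}.$$

As the $b_k$ are bounded, this also holds for complex $|s|\le1$.

In $\sum\mathbb E\xi_i^3$, the terms odd in $\omega$ integrate to zero over $\Omega$. The term quadratic in $\omega$ vanishes because $\sum_ib_k(z_i)=0$. Consequently,

$$\frac{\int_\Omega f(s,\omega)\,d\omega}{\int_\Omega f(0,\omega)\,d\omega}-\chi_0(s)=O(\bar\Lambda e^{-c|s|^2}).$$

The left side is holomorphic in the unit disc and vanishes at zero. Schwarz's lemma therefore supplies a further factor $|s|$. Using (7) for the remaining $\omega$ and $s$, we obtain

$$|\chi(s)-\chi_0(s)|\le C(\bar\Lambda|s|+\bar\Lambda^2)e^{-cs^2}\qquad(|s|\le s_0\sqrt n). \tag{8}$$

In case (I), the same calculation applies without $\omega$. Here (7) holds because $|\mathbb Ee^{\mathrm isb_E(X_{E,1})}|^2\le1-cs^2/n$ by spreadness.

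For $|s|\le\bar\Lambda$, use $|\chi-\chi_0|\le C|s|$ in place of (8). The characteristic function of $N/\sqrt n$ is $1+O(s^2/n)$ and vanishes for $|s|>s_0\sqrt n$. Fourier inversion now gives, uniformly in $r$,

$$\mathbb P(S+N/\sqrt n\le\sigma r)=\Phi(r)-\frac{\nu}{6\sigma^3}(r^2-1)\Phi'(r)+O(\bar\Lambda).$$

With (4) and (6), this proves assertion 3. If $m$ is replaced by zero, the right side of (6) becomes

$$\Phi(t)+\gamma\,\Phi'(t)\Big\{-\psi(t)+\frac{t^2}2-\frac{t^2-1}6\Big\}+O(\bar\Lambda)=\Phi(t)+O(\bar\Lambda).$$

Monotonicity in $m$ and (5) give assertion 2. ∎

### A.3 Rich tables

The next proof follows the usual existence argument for deterministic randomness extractors; compare Trevisan and Vadhan [17]. To apply it, we write every product law as a mixture of laws whose atoms are small relative to their number.

**Lemma 2.** *The $N_x$ can be chosen, independently of $\kappa$, so that for every regular law and every $t\in n^{-1}\mathbb Z\cap[-\tau,\tau]$,*

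$$\mathbb E\big[(\mathbf 1\{W_n\le t(x)\}-\varphi_{t(x)})\mathbf 1\{x\text{ rich}\}\big]=O(\bar\Lambda).$$

*Proof.* We introduce a family of laws $\mathsf Q$, each with an index $D\ge1$. At most $\exp(CD^2\log n)$ of them will have index $D$, and each will satisfy

$$\max_{x\text{ rich}}\mathsf Q(x)\le Cn^{-9/5}e^{-cD}. \tag{9}$$

**Permutation laws.** Include the permutation law of every pooled sample on $\mathbb G$. Let $D$ be the number of its distinct values, with multiplicities $r_1\ge\dots\ge r_D$. If a rich table is possible, then $r_1\ge n/D$ and $r_2\ge r_3\ge n^{9/10}/D$.

Under independent labels, the probability of a table is a product of $D$ trinomial probabilities. The $j$th is at most $\min(C/r_j,1-\delta)$. The required group sizes have probability at least $c/n$. Thus $\mathsf Q(x)\le CD^3n^{-9/5}(1-\delta)^{D-3}$, which gives (9).

**Product laws.** We use a Bernoulli decomposition, as in Aizenman *et al.* [18]. For each patient, draw $U$ uniformly from $(0,\frac12)$, and choose between $F_k^{-1}(U)$ and $F_k^{-1}(U+\frac12)$ with a fair coin.

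The two values can coincide with positive probability only at an atom of mass above $1/2$. That atom then belongs almost surely to every pair of the arm. By spreadness, each arm has at least $cn$ pairs of distinct values with probability $1-O(e^{-cn})$.

Include the law of the table, given the pairs, for every configuration on $\mathbb G$ with these two properties. Let $D$ be the sum over the arms of the numbers of values occurring in the pairs.

In each arm, regard the values as vertices and the pairs of distinct values as edges with multiplicities. No vertex is isolated, and the heaviest edge has multiplicity at least $cn/D^2$. If the arm can make a table rich, its second heaviest edge has multiplicity at least $n^{9/10}/D^2$.

If a rich table is possible, this gives four heavy edges. Extend them to spanning forests of the three graphs, which together have at least $D/2$ edges. Given the coins on all other edges, the table determines the number of heads on each forest edge, as is seen by removing leaves. On an edge of multiplicity $r$, a given number of heads has probability at most $\min(1/2,r^{-1/2})$. Hence

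$$\mathsf Q(x)\le CD^4\,2^{-D/2}\,n^{-3/2-9/20},$$

which again gives (9).

For both kinds of laws, the bound on their number follows by listing the values and multiplicities.

**Choice of the offsets.** Draw the $N_x$ as independent copies of $N$, truncated to $[-n^{1/10},n^{1/10}]$. Truncation changes $\varphi_t$ by $O(1/n)$. The indicator of $W_n\le t(x)$ depends on $N_x$ only in the strip

$$\Sigma=\{|L-q_{t(x)}|\le n^{-2/5}\}.$$

By (9), the squares of the $\mathsf Q(x)$ over rich tables in $\Sigma$ sum to at most $Cn^{-9/5}e^{-cD}\mathsf Q(\Sigma)$. Apply Hoeffding's inequality [19], and take a union bound over all $D$, $\mathsf Q$, $t$ and all integers $|\kappa|\le n$. With positive probability, simultaneously for all of these,

$$\Big|\sum_{x\text{ rich}}\mathsf Q(x)\big(\mathbf 1\{W_n\le t(x)\}-\varphi_{t(x)}\big)\Big|\le C\big\{D^2e^{-cD}n^{-9/5}\,\mathsf Q(\Sigma)\log n\big\}^{1/2}+\frac Cn .$$

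Fix such a realization. The factor $D^2e^{-cD}$ is bounded. Every regular law is a mixture of the laws $\mathsf Q$, up to mass $O(e^{-cn})$. By Lemma 1, it gives $\Sigma$ probability $O(n^{-2/5}+\bar\Lambda)$. Jensen's inequality therefore bounds the expectation in the lemma by

$$Cn^{-9/10}\sqrt{\log n}\,\big(n^{-1/5}+\bar\Lambda^{1/2}\big)+C/n=O(\bar\Lambda),$$

since $\bar\Lambda\ge1/n$. ∎

### A.4 The remaining tables

**Lemma 3.** *For every regular law and $|t|\le\tau-2$,*

$$\mathbb E\big[(\mathbf 1\{W_n\le t(x)\}-\varphi_{t(x)})\mathbf 1\{x\text{ not rich}\}\big]=O(\bar\Lambda).$$

*Proof.* **Reduction to one plane.** Call a table *typical* if $\sum X_{k,i}^2\le n/\varepsilon$, $|\kappa|\Lambda(x)\le1$, and each arm's empirical distribution function is within $\varepsilon/8$ of its marginal distribution function. Hoeffding's inequality also holds without replacement [19]. With a union bound over $\mathbb G$ and A.1, it shows that a table is typical with probability $1-O(\bar\Lambda)$.

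Suppose that a typical table is not rich. In each arm, both intervals in the definition of spreadness must contain one of the two most frequent values. These values have relative frequency at least $5\varepsilon/8$ and marginal probability at least $3\varepsilon/8$. The table is thus a two-point table of a proper plane. In case (II), the two values have relative frequency at least $\varepsilon/8$ in every arm. They are then common to all arms, so all tables of the plane have the same pooled sample.

Fix the plane of such a table. The conditional law on it is proportional to $\prod_k\binom{n_k'}{Y_k}\rho_k^{Y_k}$ with $c\le\rho_k\le C$. Multiplying the $\rho_k$ by a common factor, we can write it as the law of independent binomials conditioned on their sum being equal to its mean. The success probabilities lie in $[c,1-c]$. Stirling's formula, with Hoeffding's inequality in the tails, gives the conditional probabilities

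$$\pi(u,v)=\frac1n\,\Gamma\Big(\frac{u-u_*}{\sqrt n},\frac{v-v_*}{\sqrt n}\Big)+O\big(n^{-3/2}E(u)\big),\qquad E(u)=e^{-c(u-u_*)^2/n}. \tag{10}$$

Here $(u_*,v_*)$ are the binomial means, and $\Gamma$ is a centred normal density with covariance eigenvalues in $[c,C]$. Tables which are not two-point tables have exponentially small conditional probability.

The threshold $t(x)$ is constant on the plane. Denote it by $t$ again, so that $|t|\le\tau-1$. The two-point tables of different planes are disjoint, so it suffices to prove

$$\sum_{u,v}\pi(u,v)\big(\mathbf 1\{W_n\le t\}-\varphi_t\big)=O(1/n). \tag{11}$$

Write $t=(1-\lambda)t_{j-1}+\lambda t_j$ with $0<\lambda\le1$. On two-point tables, $W_n\le t$ means that $v\le M_{j-1}(u)$, or that the point lies in band $j$ and has $U_i\le\lambda$. We use this description, and the formula for $\varphi_t$, on all of $\mathbb Z^2$.

**Summation over $v$.** Put $G(u)=H_{t_j}(u)-H_{t_{j-1}}(u)\in[3,C]$. The Lipschitz bounds for $q_t$ and $\partial_tq_t$, and the boundedness of $\partial_t^2q_t$, give

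$$
\begin{aligned}
H_t(u)-H_t(u')&=\{-d_1/d_2+O(n^{-1/2})\}(u-u'),\\
H_t(u)&=H_{t_{j-1}}(u)+\lambda G(u)+O(n^{-1/2}),\\
G(u)-G(u')&=O(n^{-1/2}+|u-u'|/n).
\end{aligned}\tag{12}
$$

Let $f(u)$ be the main term of (10) evaluated on the line $v=H_t(u_*)-(d_1/d_2)(u-u_*)$. Then $f$ is a Gaussian function of height $O(1/n)$ and width of order $\sqrt n$. Decreasing the constant in $E$ as needed, we have

$$|f'(u)|\le Cn^{-3/2}E(u),\qquad|\pi(u,v)-f(u)|\le Cn^{-3/2}(1+|v-H_t(u)|)E(u).$$

The bracket in (11) decreases faster than any power of $|v-H_t(u)|$, and $\sum_uE(u)=O(\sqrt n)$. Replacing $\pi(u,v)$ by $f(u)$ therefore costs $O(1/n)$.

Next, $\sqrt n(q_t-L)=d_2(H_t(u)-v)\{1+O(n^{-1/2})\}$. If $s_0<2\pi/d_2$, then $N/d_2$ is uniform modulo one. For every integer $M$, it follows that

$$
\begin{aligned}
\sum_v\big(\mathbf 1\{v\le M\}-\varphi_t(u,v)\big)&=M-\mathbb E\lfloor H_t(u)-N/d_2\rfloor+O(n^{-1/2})\\
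&=M-H_t(u)+\tfrac12+O(n^{-1/2}).
\end{aligned}\tag{13}
$$

Let $u(i)$ be the first coordinate of the $i$th point of band $j$. By (12) and (13), the left side of (11) equals, up to $O(1/n)$,

$$(1-\lambda)\sum_uf(u)\big(M_{j-1}-H_{t_{j-1}}+\tfrac12\big)+\lambda\sum_uf(u)\big(M_j-H_{t_j}+\tfrac12\big)+\sum_if(u(i))\big(\mathbf 1\{U_i\le\lambda\}-\lambda\big).$$

The first two sums are $O(1/n)$, by (1) and summation by parts.

**Summation along the band.** By (1) and (12), there is an $i_*$ such that $\tilde u(i)=u_*+(i-i_*)/G(u_*)$ satisfies

$$\tilde u(i)-u(i)=O\big(1+(u(i)-u_*)^2/n\big).$$

As $3\le G\le C$, the differences $\tilde u(i)-u_*$ and $u(i)-u_*$ have the same sign and comparable size, up to $O(1)$. The bound on $f'$ thus allows us to replace $f(u(i))$ by $f_i=f(\tilde u(i))$ at total cost $O(1/n)$.

The sequence $f_i$ is Gaussian in $i$. Let $\|\cdot\|$ denote the distance to $\mathbb Z$. Two summations by parts give

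$$\Big|\sum_if_ie^{2\pi\mathrm i\,i\vartheta}\Big|\le Cn^{-3/2}\|\vartheta\|^{-2}.$$

Expand $\mathbf 1\{U_i\le\lambda\}$ in the characters $e^{2\pi\mathrm i\,ir\ell_0/\ell}$ with $-\ell/2<r\le\ell/2$. The constant coefficient is $\lambda+O(1/\ell)$, and its error contributes $O(1/n)$. The other coefficients are $O(1/|r|)$.

For $\varrho=(\sqrt5-1)/2$, the classical bounds $\|r\varrho\|\ge1/(3r)$ and $|\ell_0/\ell-\varrho|\le\ell^{-2}$ imply

$$\|r\ell_0/\ell\|\ge1/(12r)\qquad(1\le r\le\ell/2).$$

In a block $K\le r<2K$, the points $r\ell_0/\ell$ are therefore at least $c/K$ from each other and from zero, modulo one. Hence $\sum\|r\ell_0/\ell\|^{-2}\le CK^2$ over the block, and the block contributes $O(Kn^{-3/2})$. Summation over dyadic $K\le\ell$ gives $O(1/n)$. Negative $r$ are treated in the same way. This proves (11). ∎

### A.5 Proof of Theorem 1

Lemmas 2 and 3 give, for every regular law,

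$$\mathbb P(W_n\le t(x))=\mathbb E\varphi_{t(x)}+O(\bar\Lambda) \tag{14}$$

at the points $t\in n^{-1}\mathbb Z$ with $|t|\le\tau-2$. Monotonicity and assertion 1 of Lemma 1 extend (14) to all $|t|\le\tau-2$.

First take case (II) and $\kappa=0$. If the pooled sample is spread, the permutation distribution function of $W_n$ is within $C_1\Lambda(x)$ of $\Phi$ on this range. Choose an integer $\kappa>C_1/\Phi'(\tau)$, and let $t=\Phi^{-1}(\alpha)$. If also $\kappa\Lambda(x)\le1$, then

$$W_n\le t-\kappa\Lambda(x)\ \Longrightarrow\ p_{W_n}\le\alpha\ \Longrightarrow\ W_n\le t+\kappa\Lambda(x).$$

Under $F\in\mathcal F$, the two conditions on the sample hold with probability $1-O(1/n)$. Now apply (14) and Lemma 1 in case (I), with $\kappa$ and $-\kappa$. Since $\bar\Lambda=O(1/n)$ and $m=\sqrt n\theta+O(1/n)$, all three assertions follow. ∎

## Appendix B. The lower bounds

### B.1 Proof of Theorem 2

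Let all outcomes be Bernoulli$(1/2)$, and condition on their total. The table then follows the permutation law. It is determined by two counts, each of variance at most $n/4$.

Put $\eta=|I|/4$. By Chebyshev's inequality, some set of at most $Cn$ tables has probability at least $1-\eta/2$. Thus the tables of probability below $b=\eta/(2Cn)$ have total probability at most $\eta$. The same holds for the values of $W$.

The attainable p-values cut $[0,1]$ into intervals whose lengths are the probabilities of these values. On each interval, $\alpha-\mathbb P(p_W\le\alpha\mid\text{total})$ is the distance of $\alpha$ from the left endpoint. This deficit is nonnegative, and it is below $\eta b$ on a set of measure at most $2\eta$. Its integral over $I$ is therefore at least $\eta b|I|/2$. Averaging over the total proves the first claim.

With two arms there is one free count, and $Cn$ is replaced by $C\sqrt n$. ∎

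### B.2 Proof of Theorem 3

Let $t=\Phi^{-1}(\alpha)\ne0$, and enlarge $I$ to contain $\alpha$.

**Local coordinates.** Equip $\mathbb R^3$ with $\langle\xi,\xi'\rangle=\sum w_k\xi_k\xi_k'$. The vectors $\mathbf 1$ and $a$ are orthogonal. Let $e$ be a unit vector orthogonal to both. For fixed real $h_1,h_2$, consider Bernoulli outcomes with means

$$\tfrac13+n^{-1/2}(h_1e_k+h_2).$$

These laws belong to $\mathcal F_0$ for large $n$. Put $\xi_k=\sqrt n(\bar X_k-\frac13)$, $y=\langle\xi,e\rangle$ and $z=\langle\xi,\mathbf 1\rangle$. Then $L=\langle\xi,a\rangle$, $y$ and $z$ are asymptotically independent and normal. Their means are $0,h_1,h_2$, and their variances are $V,\frac29,\frac29$, where now $V=\frac29\langle a,a\rangle$.

Condition on the total, and hence on $z$. All estimates below are uniform in $|z|\le\frac12\log n$. The other values of $z$, and the tables outside the range of (2), have probability $o(1/n)$.

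As the $a_k$ are rational, $(a_E-a_R)\mathbb Z+(a_P-a_R)\mathbb Z=d\mathbb Z$ for some $d>0$. After a unimodular change of the coordinates $(u,v)$,

$$\sqrt nL=d(v+\zeta),\qquad\zeta=a_R(Y_E+Y_R+Y_P)/d .$$

Define $H_t(u)$ in these coordinates, and let $y_u$ be the value of $y$ at $(u,H_t(u))$. With $a^2=(a_k^2)$,

$$\hat V=V+\tfrac13n^{-1/2}\langle a^2,\xi\rangle+O(n^{-1}\log^2n).$$

Consequently, for constants $H_n$ and $\beta'$,

$$H_t(u)=r+\beta y_u+o(1),\qquad r=H_n-\zeta+\beta'z,\qquad\beta=\frac{t\langle a^2,e\rangle}{6d\sqrt V}.$$

The $a_k$ are distinct, so $\mathbf 1,a,a^2$ are linearly independent. Hence $\beta\ne0$.

**The critical value.** By (2), there is a constant $b_0$ such that, uniformly for bounded $b$, the event

$$\mathcal R_b=\big\{W_n'\le t+d(b+b_0)/\sqrt{nV}\big\}$$

has the form $v\le H_t(u)+b+o(1)$. With $Z$ normal of mean zero and variance $2/9$, define

$$\Psi(s)=\mathbb E\big[\tfrac12-\operatorname{frac}(s+\beta Z)\big]=\sum_{l\ge1}\frac{\sin2\pi ls}{\pi l}\,e^{-4\pi^2l^2\beta^2/9}.$$

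Apply (10) and (13) as in Lemma 3. The sum over $v$ is $b+\frac12-\operatorname{frac}(H_t(u)+b)+o(1)$, except where $H_t(u)+b$ is within $o(1)$ of an integer. There the sum is bounded, and these $u$ carry a vanishing share of the weight because $\beta\ne0$. The sum over $u$ is a Riemann sum. With $C_0=d\,\Phi'(t)/\sqrt V$, we obtain

$$\sqrt n\,\mathbb E[\mathbf 1_{\mathcal R_b}-\varphi_t\mid z]=C_0\{b+\Psi(r+b+\beta h_1)\}+o(1). \tag{15}$$

The map $s\mapsto s+\Psi(s)=\frac12+\mathbb E\lfloor s+\beta Z\rfloor$ is continuous and strictly increasing, and it commutes with integer shifts. Let $J$ be its inverse.

For $h_1=0$, the conditional law is the permutation law, under which $\mathbb E\varphi_t=\alpha+O(1/n)$ by Lemma 1. By (15), the permutation probability of $\mathcal R_b$ crosses $\alpha$ within $o(1)$ of

$$b_*=J(r)-r=-\Psi(J(r)).$$

The rejection region thus lies between $\mathcal R_{b_*-o(1)}$ and $\mathcal R_{b_*+o(1)}$. Now use (15) for general $h_1$, average over $z$, and apply Lemma 1 to the product law. This gives

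$$\sqrt n\{\mathbb P(p_{W_n'}\le\alpha)-\alpha\}=C_0\,\mathbb E\big[\Psi(J(r)+\beta h_1)-\Psi(J(r))\big]+o(1). \tag{16}$$

**The limit does not vanish.** Suppose that the theorem fails. Along some subsequence, (16) then tends to zero for all $h_1,h_2$, and $H_n$ converges modulo one to some $H_\infty$. By the local limit theorem for the total, $\zeta$ modulo one is asymptotically uniform on a finite group $\mathcal Z$ and independent of $z$.

All Fourier coefficients of $\Psi$ other than the constant one are nonzero. Taking Fourier coefficients in $h_1$ in the limit of (16) therefore yields

$$\mathbb E\sum_{\zeta\in\mathcal Z}\exp\{2\pi\mathrm i\,l\,J(H_\infty-\zeta+\beta'(h_2+Z))\}=0\qquad(l\ge1,\ h_2\in\mathbb R).$$

By completeness of the normal location family and continuity,

$$\sum_{\zeta\in\mathcal Z}\exp\{2\pi\mathrm i\,l\,J(H_\infty-\zeta)\}=0\qquad\text{for all }l\ge1 .$$

By Newton's identities, finitely many nonzero complex numbers cannot have all their power sums equal to zero. This is a contradiction. ∎
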